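# Global Time-Fuel Optimal Control of LTI Systems: Smoothed Complexity Polynomial in the Order, the Horizon and the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer of an $n$-th order linear time invariant (LTI) system to the origin with bounded input, free final time $T\le H$ and cost $\int_0^T(k+|u|)\,dt$ is considered. Available global methods solve a number of programs that is exponential either in $n$ or in the number of digits required. It is shown that a small random perturbation of the weight $k$ removes both exponentials. Let $k$ be drawn from $(0,K]$ with density at most $\phi$, and let $\rho(A)$ be the spectral radius of the system matrix. For every system and every feasible initial state, a certified globally $\varepsilon$-optimal control is obtained from an expected number
$$O\!\left(n^2(1+\rho(A)H)\sqrt{\phi(1+K)}\,\log^{3/2}(3KH/\varepsilon)\right)$$
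of fixed-time convex problems. A bound of the same form holds for several inputs, convex running costs, and convex constraints having the origin in their interior. Next, controllable single input systems with distinct non-zero rational eigenvalues are treated, with $k$ uniform on an interval and $H$ large enough to be inactive. If the initial state is also perturbed at random, by an arbitrarily small amount $\sigma$, then the exact optimal sequence of $+1$, $0$ and $-1$ is computed with probability $1-\delta$, along with its switching instants to within $\varepsilon$. The expected number of bit operations is polynomial in the input length, $\rho(A)H$, $\phi(1+K)$ and $\log(1/(\sigma\varepsilon\delta))$.

## I. Introduction

A control that reaches its target quickly and keeps the actuator off for long periods is obtained by minimizing the time-fuel cost $\int_0^T(k+|u|)\,dt$ with $T$ free. This problem is classical [2], and it has returned to attention through its equivalence with time-optimal hands-off control [5]. Explicit solutions are known for low order systems, including the triple integrator [3]. For general order, Hájek [4] studied the fixed-time problem, which is convex.

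Freeing the final time destroys convexity, and Pontryagin's minimum principle (PMP) then gives only necessary conditions. Sarkar, Patil and Kar [1] gave a global method for single input systems with distinct non-zero rational eigenvalues. They list candidate sequences of $+1$, $0$ and $-1$, and reduce the problem to $\Theta(2^n/\sqrt n)$ non-convex programs, each solved by a hierarchy of semidefinite relaxations. They note that only small examples can be handled. They leave open how to make the computation scalable and how to tell which sequence belongs to a given initial state.

Other approaches do not settle these questions. Occupation measure relaxations [6] converge asymptotically, but their size grows rapidly with $n$. The semidefinite relaxation of [7] concerns a discretized problem and is not guaranteed to be exact. A common practical method is a golden section search over $T$, with one convex problem per step [8], [9]. It requires the cost to be unimodal in $T$, which fails for the triple integrator (Section VI-E). A uniform grid of final times is always valid, but needs of order $1/\varepsilon$ convex problems for accuracy $\varepsilon$.

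In this article we use the fact that $k$ is a design parameter, whose last digits carry no meaning. Drawing $k$ at random from a short interval places the problem in the setting of smoothed analysis [10]. The system and the initial state remain arbitrary. We prove two results.

1. A certified $\varepsilon$-optimal control is found by solving a number of convex problems whose expectation is quadratic in $n$, linear in the horizon measured in the fastest time scale of the system, and of order $\log^{3/2}(1/\varepsilon)$ (Theorem 2). No normality, smoothness or second order condition is assumed.
2. For the systems of [1], the optimal sequence itself is computed with high probability, in expected time polynomial in the input length, the horizon so measured, and the inverse width of the interval of weights (Theorem 3). Here the horizon bound must be inactive and the initial state is perturbed too. The size of this second perturbation enters only through its logarithm.

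We know of no earlier global method with bounds of this kind.

The algorithm is a branch and bound on the final time, and three of its ingredients are familiar. The relaxation is of perspective type, as in [11]. Second order lower bounds are known to make branch and bound efficient near a non-degenerate minimum [12]. The random weight is used as in the isolation arguments of [13], [14].

The main new step is Theorem 1. It gives a second order bound on the relaxation gap with a constant that is polynomial in $n$ and independent of the initial state. Ordinary sensitivity estimates involve the costate or the inverse controllability Gramian, which can be exponentially large. We avoid both by comparing with the optimal control for a larger weight. That control finishes earlier, and the time during which it rests at the origin can be used to repair a relaxed solution.

## II. Mathematical Notation and Preliminaries

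For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the sum norm. The matrix norm induced by $|\cdot|$ is $\|\cdot\|$. Controls are extended by zero after their final time, and $\|u\|_1=\int|u|\,dt$. An *arc* of a piecewise constant control on $[0,T]$ is a maximal interval on which it is constant. The values on successive arcs form its *sequence*.

We use two classical inequalities of A. and V. Markov [15]. If a real polynomial $\pi$ of degree at most $d$ satisfies $|\pi|\le1$ on $[-1,1]$, then $|\pi'|\le d^2$ on $[-1,1]$ and $|\pi^{(i)}(0)|\le d^i$ for all $i$. Throughout, $M=2000n^2$.

**Lemma 1.** *Let $\psi$ be a real solution of a homogeneous linear differential equation of order $n$ with constant coefficients, whose characteristic roots have modulus at most $\alpha$. Let $E=[c-\Delta,c]$ with $\alpha\Delta\le1$. Then*
$$\max_E|\dot\psi|\le \frac M\Delta\max_E|\psi|. \tag{1}$$
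*Moreover, if $0\le h\le\Delta/(4M)$, then*
$$\max_E|\dot\psi|\le\frac{8M^2}{\Delta^2}\int_{c-\Delta}^{c-h}|\psi|\,dt. \tag{2}$$

*Proof.* Rescale $E$ to $[-1,1]$. The roots $\mu_1,\dots,\mu_n$ then have modulus at most $1/2$. Put $\beta=\max_{i<n}|\psi^{(i)}(0)|$.

By Newton's interpolation formula, $z^j$ is congruent modulo the characteristic polynomial to
$$\sum_{i<n}\gamma_{ji}\,(z-\mu_1)\cdots(z-\mu_i).$$
The divided difference $\gamma_{ji}$ is a sum of $\binom ji$ monomials of degree $j-i$ in the roots. Substituting $d/dt$ for $z$ gives
$$|\psi^{(j)}(0)|\le\sum_i\binom ji(1/2)^{j-i}(3/2)^i\beta\le2^j\beta .$$

Let $\pi$ be the Taylor polynomial of $\psi$ at $0$ of degree $d=20n$, and put $\Pi=\max_{[-1,1]}|\pi|$. Then $\beta\le d^n\Pi$. On $[-1,1]$, both $|\psi-\pi|$ and $|\dot\psi-\dot\pi|$ are therefore at most
$$d^n\Pi\sum_{j>d}\frac{2^j}{(j-1)!}\le4d^n(2e/d)^d\,\Pi\le\Pi/2 .$$
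Hence $\Pi\le2\max|\psi|$ and $\max|\dot\psi|\le(2d^2+1)\max|\psi|$. Undoing the scaling proves (1).

By (1), we have $|\psi|\ge\frac12\max_E|\psi|$ on a subinterval of $E$ of length $\Delta/(2M)$. At least half of this subinterval lies in $[c-\Delta,c-h]$. The integral in (2) is thus at least $\frac{\Delta}{8M}\max_E|\psi|$, and (2) follows from (1). ∎

## III. Problem Formulation

Consider the system
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathbb R^m .$$
With $G(t)=e^{-At}B$, a control reaches the origin at time $T$ exactly when $x_0+\int_0^TGu\,dt=0$.

Let $\ell:\mathbb R^m\to[0,\infty]$ and $q:\mathbb R^n\to[0,\infty]$ be convex and lower semicontinuous. Infinite values express constraints. We assume:

- $\ell(0)=q(0)=0$, and $\ell(u)=\infty$ whenever $|u|>1$;
- for some $r\in(0,1]$, we have $\ell(u)\le1$ when $|u|\le r$ and $q(x)\le1$ when $|x|\le r$;
- some control of finite cost reaches the origin by a given time $H>0$.

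**Problem 1.** *Given $k>0$, find $T\in[0,H]$ and a control with $x(T)=0$ that minimize*
$$\int_0^T\big(k+\ell(u)+q(x)\big)\,dt .$$

The *time-fuel problem* is the case $m=1$, $q\equiv0$, $r=1$ and $\ell(u)=|u|$ on $[-1,1]$. In that case, if some transfer takes time $T_0$, every optimal final time is at most $(1+1/k)T_0$. Any larger $H$ is then inactive.

The time scale of the system is measured by
$$\alpha=\rho(A)\quad\text{if }q\equiv0,\qquad \alpha=\max(\|A\|,\|B\|)\quad\text{otherwise}.$$
We call $\int(\ell(u)+q(x))\,dt$ the *running cost*, and denote by $f(T)\in[0,\infty]$ its minimum over transfers ending at time $T$. Put
$$J_k(T)=kT+f(T),\qquad V(k)=\min_{0\le T\le H}J_k(T).$$
The minima are attained, by weak compactness of the controls and lower semicontinuity of convex integrals. Let $T_k$ be the smallest optimal final time. A time $T$ is *$\eta$-optimal* if $J_k(T)\le V(k)+\eta$.

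### A. Relaxation of the final time

Let $I=[b,c]$ be an interval of length $h$. We relax the requirement $T\in I$ by letting the clock run at a rate $w(t)\in[0,1]$ on $I$:
$$R_k(I)=\min\int_0^c\Big(kw+w\,\ell(u/w)+q(x)\Big)dt \tag{3}$$
subject to
$$x(c)=0,\qquad w=1\ \text{on }[0,b],\qquad 0\le w\le1\ \text{on }(b,c].$$
When $w=0$, the term $w\ell(u/w)$ is $0$ for $u=0$ and $\infty$ otherwise. This perspective function is convex and lower semicontinuous in $(u,w)$. Thus (3) is a fixed-time convex problem, and its minimum is attained when it is finite.

For the time-fuel problem the best choice on $I$ is $w=|u|$, and (3) becomes a weighted fuel problem:
$$R_k(I)=kb+\min\Big\{\int_0^b|u|\,dt+(1+k)\int_b^c|u|\,dt:\ |u|\le1,\ x(c)=0\Big\}. \tag{4}$$

**Lemma 2.** *If $(u,w)$ is feasible for (3), then $u$ is a transfer with final time $c$ whose cost exceeds the relaxed cost by at most $kh$. Moreover,*
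$$J_k(c)-kh\le R_k(I)\le\min_{T\in I}J_k(T),$$
*and $R_k([b,c])$ is non-increasing in $c$.*

*Proof.* Convexity and $\ell(0)=0$ give $\ell(u)\le w\ell(u/w)$. Also $\int_0^cw\,dt\ge c-h$. This proves the first assertion and the left inequality. The other two assertions follow by extending a control with $u=w=0$. ∎

## IV. Characterization of the Relaxation Gap

Fix $K>0$. Let $a$ be an optimal final time of Problem 1 for the weight $2K$, and let $u_a$ be a corresponding optimal control. These are used only in the analysis and are never computed. Optimality gives
$$f(a)-f(T)\le2K(T-a)\qquad(0\le T\le H). \tag{5}$$
Define
$$\Lambda=6M/r,\qquad D=(2K+3)\Lambda^2(1+\alpha H)^2 .$$

**Theorem 1.** *Let $0<k\le K$, and let $I=[b,c]\subset[a,H]$ have length $h>0$. Then*
$$\min_{T\in I}J_k(T)\le R_k(I)+\frac{Dh^2}{c-a}.$$

*Proof.* We may assume $R_k(I)<\infty$. Put
$$\Delta=\frac{c-a}{1+\alpha H},\qquad\theta=\Big(\frac{\Lambda h}{\Delta}\Big)^2 .$$
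Then $\alpha\Delta\le1$, and the asserted error equals $(2K+3)\theta(c-a)$. If $\theta>1$, this exceeds $kh$ and Lemma 2 suffices. So assume $\theta\le1$. Then $h\le\Delta/\Lambda\le\Delta/(4M)$ and $a\le c-\Delta<b$.

Let $(u,w)$ solve (3), with trajectory $x$. Set
$$T=b+\int_b^cw\,dt\in I,\qquad\Phi=R_k(I)-kT .$$
Since $\ell(u)\le w\ell(u/w)$, we have $\Phi\ge f(c)$. We construct a transfer ending at $T$ in three steps.

*(i) Compression.* For $s\in(b,T]$, let $t(s)$ be the first time at which $b+\int_b^tw=s$. This map carries Lebesgue measure on $(b,T]$ to the measure $w\,dt$ on $[b,c]$. Define
$$v=u\ \text{ on }[0,b],\qquad v(s)=\frac{u(t(s))}{w(t(s))}\ \text{ for almost every }s\in(b,T].$$
Then $|v|\le1$, and
$$\int_b^T\ell(v)\,ds=\int_b^cw\,\ell(u/w)\,dt,\qquad\int_b^TG(t(s))v(s)\,ds=\int_b^cGu\,dt .$$
The control $v$ therefore misses the terminal condition by
$$y=x_0+\int_0^TGv\,ds=\int_b^T\big(G(s)-G(t(s))\big)v(s)\,ds .$$
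For $p\in\mathbb R^n$, let $\psi_1,\dots,\psi_m$ be the entries of $p^TG$. As $T-b\le h$ and $|s-t(s)|\le h$,
$$|p^Ty|\le h^2\sum_i\max_I|\dot\psi_i| . \tag{6}$$

*(ii) Correction.* Consider the compact convex set of vectors $\theta\int Gz\,dt$, where $z$ is supported in $[c-\Delta,b]$ and $|z|\le r/3$. Each $\psi_i$ satisfies the hypotheses of Lemma 1, by the Cayley-Hamilton theorem. By (2) and (6), the support function of this set at $p$ is
$$\frac{\theta r}3\sum_i\int_{c-\Delta}^b|\psi_i|\,dt\ \ge\ \frac{r\Lambda^2}{24M^2}\,h^2\sum_i\max_I|\dot\psi_i|\ \ge\ |p^Ty| .$$
Hence one such $z$ satisfies $\theta\int Gz\,dt=-(1-\theta)y$. It follows that
$$u^\sharp=(1-\theta)v+\theta(u_a+z)$$
reaches the origin exactly at time $T$.

*(iii) Cost.* We claim that on $[0,T]$ the running cost of $v$ is at most $\Phi+\theta\Delta$, and that of $u_a+z$ is at most $f(a)+2\Delta$. If $q\equiv0$, both bounds are immediate, because $z$ acts only after $u_a$ has finished and $\ell(z)\le1$.

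Otherwise $\|A\|,\|B\|\le\alpha$. The trajectory $x_v$ of $v$ equals $x$ on $[0,b]$. Since $x(c)=0$, for $s\in[b,T]$ we have
$$x_v(s)=-\int_b^ce^{A(s-t)}Bu(t)\,dt+\int_b^se^{A(s-t)}Bv(t)\,dt .$$
Thus $|x_v(s)|\le2e\alpha h\le6h/\Delta\le r$. Convexity gives $q(x)\le|x|/r$ for $|x|\le r$, so
$$\int_b^Tq(x_v)\,ds\le\frac{6h^2}{r\Delta}\le\theta\Delta .$$
The trajectory of $u_a+z$ rests at the origin on $[a,c-\Delta]$. On $[c-\Delta,T]$ its norm is at most $e\alpha\Delta r/3\le r$, so $\ell+q\le2$ there. This proves the claim.

The running cost is convex in the control. Using $\Phi\ge f(c)$ and (5), we obtain
$$f(T)\le\Phi+\theta\big(f(a)-\Phi+3\Delta\big)\le\Phi+(2K+3)\theta(c-a).$$
Adding $kT$ completes the proof. ∎

## V. Optimal Control Problem to Convex Problems

### A. Algorithm

Let $0<k\le K$, $0<\varepsilon\le KH$ and $L=\lceil\log_2(3KH/\varepsilon)\rceil$.

We allow the convex problems to be solved inexactly. A *solver with tolerance $\xi\ge0$* returns, for $I=[b,c]$, a value $\widetilde R(I)\le R_k(I)$. When this value is finite, it also provides a *witness*. This is a feasible pair for the relaxation on $[b,c+\xi]$ with relaxed cost at most $\widetilde R(I)+K\xi$. An exact solver has $\xi=0$. We require $\xi\le H4^{-L}$.

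**Algorithm 1.** Start with a list containing only $[0,H]$, and call the solver on it. Repeat the following steps.

1. Select an interval $I$ in the list with least $\widetilde R(I)$.
2. If $I$ has length $H2^{-L}$, return $\widetilde R(I)$ and its witness control, and stop.
3. Otherwise replace $I$ by its two halves, and call the solver on each.

### B. Computation of the number of convex problems

From now on, $k$ is random, with values in $(0,K]$ and density at most $\phi$.

**Lemma 3.** *Let $E\subset[0,H]$ be an interval, $\eta\ge0$ and $\tau>0$. The probability that $E$ contains an $\eta$-optimal time while $\operatorname{dist}(T_k,E)>\tau$ is at most $2\phi\eta/\tau$.*

*Proof.* Suppose the event occurs for two weights $k<k'$, with $T_k$ and $T_{k'}$ both to the right of $E$. Let $T\in E$ be $\eta$-optimal for $k$. Adding
$$J_k(T)\le J_k(T_{k'})+\eta\qquad\text{and}\qquad J_{k'}(T_{k'})\le J_{k'}(T)$$
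gives $(k'-k)(T_{k'}-T)\le\eta$. Hence $k'-k\le\eta/\tau$.

If both optimal times lie to the left of $E$, take $T\in E$ that is $\eta$-optimal for $k'$. The same addition gives $(k'-k)(T-T_k)\le\eta$. The event is thus contained in two intervals of weights, each of length at most $\eta/\tau$. ∎

**Theorem 2.** *Under the assumptions of Section III, the following hold for every $A$, $B$ and $x_0$.*

*(i) For every $k\in(0,K]$, Algorithm 1 returns a number $\widetilde R\le V(k)$ and a transfer, ending by time $H+\xi$, whose cost is at most $\widetilde R+\varepsilon$.*

*(ii) If $k$ has density at most $\phi$, the expected number of solver calls is at most*
$$C\,\frac{n^2}{r}\,(1+\alpha H)\sqrt{\phi(1+K)}\;L^{3/2},$$
*where $C$ is an absolute constant.*

*Proof.* (i) The list always covers $[0,H]$. By Lemma 2, every selected interval satisfies $\widetilde R(I)\le V(k)$. There are finitely many dyadic intervals of length at least $H2^{-L}$, so the algorithm stops. By Lemma 2 again, the returned control costs at most
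$$\widetilde R+K\xi+K(H2^{-L}+\xi)\le\widetilde R+\varepsilon .$$

(ii) Fix a length $h=H2^{-s}$ with $0\le s<L$. We count the intervals $I=[b,b+h]$ that are bisected. Set aside the one ending at $H$. For each of the others put $I^+=[b,c]$ with $c=b+2h\le H$. Since $\xi\le h^2/H\le h$, a bisected interval satisfies
$$R_k(I^+)\le V(k)+Kh^2/H . \tag{7}$$

Suppose first that $c\le a$. Lemma 2 and (7) give $J_k(c)\le J_k(a)+3Kh$. On the other hand, (5) gives
$$J_k(c)-J_k(a)\ge(2K-k)(a-c)\ge K(a-c).$$
So $a-c\le3h$, which leaves at most four intervals. At most two intervals have $b<a<c$.

Number the remaining intervals, those with $b\ge a$, by $i=1,2,\dots$ from left to right. The $i$-th one has $(i+1)h\le c-a\le H$. If it is bisected, then Theorem 1 and (7) show that $I^+$ contains an $\eta_i$-optimal time, where
$$\eta_i=\frac{5Dh}{i+1}.$$

Put $Q=\sqrt{\phi DL}$. We have $Q\ge1$, because $\phi K\ge1$ and $D\ge K$. At most $2Q+3$ of the intervals $I^+$ lie within distance $Qh$ of $T_k$. By Lemma 3, the expected number of the others that are bisected is at most
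$$\sum_{i=1}^{2^s-1}\frac{2\phi\eta_i}{Qh}=\frac{10\phi D}{Q}\sum_{i=1}^{2^s-1}\frac1{i+1}\le\frac{10\phi DL}{Q}=10Q .$$

The expected number of bisections at length $h$ is therefore at most $10+12Q\le22Q$. There are $L$ lengths, and each bisection makes two calls. The total is at most $1+44LQ$, and substituting the value of $D$ gives the stated bound. ∎

## VI. Computation of the Optimal Sequence

We now specialize to the time-fuel problem for the systems of [1]. Thus $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct non-zero rational $\lambda_i$, and $B$ is a column with non-zero rational entries $B_i$. The remaining data are a rational vector $\bar x\ne0$ and rational numbers $\sigma\ge0$, $0<k_0<K$ and $H>0$. We assume:

- $k$ is uniform on $[k_0,K]$, so that $\phi=1/(K-k_0)$;
- independently, $x_0$ is uniform on the cube $|x_0-\bar x|\le\sigma$, which for $\sigma=0$ means $x_0=\bar x$;
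- every state in this cube can reach the origin in time less than $k_0H/(1+k_0)$.

By the last assumption, the bound $T\le H$ is inactive. The algorithm reads the binary digits of $k$ and $x_0$ as it needs them.

Let $S$ be the bit length of the rational data plus $\lceil\alpha H\rceil$. The letter $\Gamma$ denotes positive quantities bounded by $2^{\operatorname{poly}(S)}$ for fixed polynomials. It may change from one occurrence to the next, and it does not depend on $k$, $x_0$ or any tolerance. For example, $|G|$, $|\dot G|$ and $1/|G_i|$ are at most $\Gamma$ on $[0,2H]$. We write $\psi_p=p^TG$.

**Lemma 4.** *Let $(p_0,p)\in\mathbb R^{n+1}$ satisfy $|(p_0,p)|\ge1$. For every $s>0$,*
$$\operatorname{meas}\big\{t\in[0,2H]:\ \big|\,|\psi_p(t)|-p_0\big|\le s\big\}\le\Gamma s^{1/n}. \tag{8}$$
*Moreover, let $E\subset[0,2H]$ be an interval of length $\tau$. Every $y$ with $|y|_1\le\tau^{n+1}/\Gamma$ equals $\int_EGz\,dt$ for some control with $|z|\le1$.*

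*Proof.* Let $g=\psi_p\pm p_0$. Apply (1) repeatedly, with order $n+1$, on $[0,H/(1+\alpha H)]$. This bounds $g(0),\dots,g^{(n)}(0)$ in modulus by $\Gamma\max_{[0,2H]}|g|$. Inverting the rational Vandermonde matrix with nodes $0,-\lambda_1,\dots,-\lambda_n$ then gives $\max_{[0,2H]}|g|\ge1/\Gamma$.

For a sum $g$ of $n+1$ exponentials with exponents of modulus at most $\alpha$, the Turán-Nazarov inequality [16] states that
$$\max_{[0,2H]}|g|\le e^{2\alpha H}\Big(\frac{CH}{\operatorname{meas}F}\Big)^n\sup_F|g|$$
for every $F\subset[0,2H]$ of positive measure, with $C$ absolute. Taking $F=\{|g|\le s\}$ proves (8).

With $p_0=0$, inequality (8) shows that $|\psi_p|\ge\tau^n|p|/\Gamma$ on at least half of $E$. Hence $\int_E|\psi_p|\,dt\ge\tau^{n+1}|p|/\Gamma$. This integral is the support function of $\{\int_EGz\,dt:|z|\le1\}$, which proves the second assertion. ∎

### A. Solver for the convex problem

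**Lemma 5.** *For $0<\xi\le\min(1,H)$, a solver with tolerance $\xi$ runs in a number of bit operations polynomial in $S$, $\log(1/\xi)$ and the bit length of $I$. It describes its witness by a $\{-1,0,1\}$-valued step function with rational switching instants, at $L_1$ distance at most $\xi$ from the witness control.*

*Proof.* Let $\omega=1$ on $[0,b]$ and $\omega=1+k$ on $(b,c]$. On $[0,c]$, let $u_p=\operatorname{sgn}\psi_p$ where $|\psi_p|>\omega$, and $u_p=0$ elsewhere. Put $y(p)=x_0+\int_0^cGu_p\,dt$. The dual function of (4) is
$$g(p)=kb-p^Tx_0-\int_0^c(|\psi_p|-\omega)_+\,dt=kb+\int_0^c\omega|u_p|\,dt-p^Ty(p).$$
It is concave, has gradient $-y(p)$, and satisfies $g(p)\le R_k(I)$. The controls $u_p$ and $u_{p'}$ differ only where $\big||\psi_p|-\omega\big|\le\Gamma|p-p'|$. So (8) gives
$$|y(p)-y(p')|_1\le\Gamma|p-p'|^{1/n}. \tag{9}$$

The function $g$ can be evaluated to any number of digits in polynomial time. To do so, round $k$ and $x_0$, replace $G$ by a Taylor polynomial, isolate the real roots of the resulting polynomials $\psi_p\pm\omega$, and integrate. The degree needed is polynomial in $S$, the bit length of $p$ and the number of digits. By (8), the same procedure approximates $u_p$ in $L_1$.

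Consequently, the ellipsoid method [17, Thm. 4.3.13] finds a point $p$ that maximizes $g$ over the cube $|p|\le P$ to within $\mu$, in time polynomial also in $\log P$ and $\log(1/\mu)$. We choose $P$ and $\mu$ below.

Let $p'=-P\operatorname{sgn}y(p)$, taken entrywise. Comparing $g(p)$ with $g(p+s(p'-p))$ for $0<s\le1$ and using (9), we get
$$P|y(p)|_1+p^Ty(p)\le\mu/s+\Gamma P(Ps)^{1/n}.$$
Put $\beta=K\xi/3$. For given $P$, choose $s$ and then $\mu$ so that the right side is at most $\beta$. Then
$$kb+\int_0^c\omega|u_p|\,dt+P|y(p)|_1\le g(p)+\beta . \tag{10}$$

Compute $\widetilde R\in[g(p)-\beta,g(p)]$. Every feasible control in (4) costs at most $(1+K)H$. If $\widetilde R$ exceeds this number, then $R_k(I)=\infty$ and we return $\infty$.

Otherwise we return $\widetilde R$, and (10) gives $|y(p)|_1\le((1+K)H+2\beta)/P$. Let $\tau=\beta/(1+K)\le\xi/3$. Take $P$ so large that, by Lemma 4, the error $y(p)$ can be cancelled on $[c,c+\tau]$. Appending this correction to $u_p$ gives a witness of relaxed cost at most $\widetilde R+3\beta=\widetilde R+K\xi$. An approximation of $u_p$ to within $\xi/2$ describes it as required. Both $\log P$ and $\log(1/\mu)$ are polynomial in $S$ and $\log(1/\xi)$. ∎

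### B. Properties of the optimal control

Let $u^*$ be optimal with final time $T^*>0$. By the PMP there is a multiplier $(p_0,p)$, with $p_0\ge0$ and $|(p_0,p)|=1$, such that $\psi=\psi_p$ satisfies
$$u^*(t)=\begin{cases}\operatorname{sgn}\psi(t),&|\psi(t)|>p_0,\\0,&|\psi(t)|<p_0,\end{cases}\qquad|\psi(T^*)|=p_0(1+k). \tag{11}$$
The abnormal case $p_0=0$ is included. A non-zero real combination of $j$ distinct real exponentials has at most $j-1$ zeros. Hence $u^*$ has at most $2n$ switchings, as in [1], [4].

**Lemma 6.** *Let $u$ be a transfer with final time $T\le2H$ and cost at most $V(k)+\eta$, where $\eta\ge0$. If $\beta=\eta+|T-T^*|\le1$, then $\|u-u^*\|_1\le\Gamma\beta^{1/(2n)}$.*

*Proof.* By (11), almost everywhere on $[0,T^*]$,
$$\big||\psi|-p_0\big|\,|u-u^*|\le(\psi u^*-p_0|u^*|)-(\psi u-p_0|u|).$$
Both controls reach the origin, so $\int_0^{2H}\psi(u^*-u)\,dt=0$. The integral of the right side over $[0,T^*]$ therefore equals
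$$p_0\big(\|u\|_1-\|u^*\|_1\big)+\int_{T^*}^{2H}(\psi u-p_0|u|)\,dt,$$
which is at most $\Gamma\beta$. Split $[0,T^*]$ according to whether $\big||\psi|-p_0\big|\le s$. By (8),
$$\|u-u^*\|_1\le\Gamma s^{1/n}+\Gamma\beta/s+\beta .$$
Take $s=\sqrt\beta$, or let $s\to0$ if $\beta=0$. ∎

Closeness in $L_1$ determines the sequence only if the optimal arcs are not too short. The perturbation of $x_0$ is needed only to ensure this.

**Lemma 7.** *Let $\sigma>0$. The probability that some optimal control has an arc of length at most $\gamma$ is at most $\Gamma\gamma^{1/(2n)}$.*

*Proof.* Put $\beta=\sqrt\gamma$. We may assume that $\beta\le1/\Gamma$ for as large a $\Gamma$ as needed, since the assertion is otherwise trivial. We show that a short arc forces $(x_0,k)$ to lie within $\Gamma\beta^{1/n}$ of a fixed algebraic hypersurface in $\mathbb R^{n+1}$.

*(i) Nearby degenerate data.* If $u^*$ has only one arc, then $|x_0|\le\Gamma\gamma$, and $(x_0,k)$ is near the hyperplane $x_1=0$. Otherwise there are two cases.

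Suppose $p_0\le\beta$. Then $|p|=1$ and $|\psi(T^*)|\le\Gamma\beta$. Changing one entry of $p$ by at most $\Gamma\beta$ gives $\tilde p\ne0$ with $\psi_{\tilde p}(T^*)=0$. The control $\tilde u=\operatorname{sgn}\psi_{\tilde p}$ has at most $n-2$ switchings in $(0,T^*)$. It differs from $u^*$ only where $|\psi|\le\Gamma\beta$. Put $\tilde k=k$.

Suppose $p_0>\beta$. Rescale so that $p_0=1$ and $|p|\le1/\beta$. On the short arc, $\psi$ varies by at most $\Gamma\gamma/\beta=\Gamma\beta<\min(k_0,1/2)$. This arc is not the last one, on which $|\psi|$ goes from $1$ to $1+k$. So either it is the first arc, or $\psi$ has the same value $\pm1$ at both of its ends. By Rolle's theorem, the arc contains a time $t_*$ such that
$$t_*=0\quad\text{or}\quad\dot\psi(t_*)=0,$$
and $\big||\psi(t_*)|-1\big|\le\Gamma\beta$. Put $\tilde p=p/|\psi(t_*)|$ and $\tilde k=|\psi_{\tilde p}(T^*)|-1$. Let $\tilde u$ be the control on $[0,T^*]$ given by (11) for the multiplier $(1,\tilde p)$. Then $|\tilde k-k|\le\Gamma\beta$, and $\tilde u$ differs from $u^*$ only where $\big||\psi|-1\big|\le\Gamma\beta$.

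In both cases put $\tilde x=-\int_0^{T^*}G\tilde u\,dt$. By (8), the point $(\tilde x,\tilde k)$ is within $\Gamma\beta^{1/n}$ of $(x_0,k)$.

*(ii) Dimension.* Following [1], write $\lambda_i=\kappa_i/l$ with integers $\kappa_i,l$ of modulus at most $\Gamma$, and substitute $\zeta=e^{-t/l}$. Then $\psi_{\tilde p}=\sum_i\tilde p_iB_i\zeta^{\kappa_i}$. Fix the sequence of $\tilde u$ and all signs that occur; there are $2^{O(n)}$ choices. The entries of $\tilde x$ are Laurent polynomials in the values of $\zeta$ at the switching instants and at $T^*$. We now let all variables be complex, with every $\zeta\ne0$.

In the first case, $(\tilde x,\tilde k)$ depends on at most $n-1$ values of $\zeta$ and on $k$, hence on at most $n$ parameters.

In the second case, let $\zeta_*$ correspond to $t_*$. The pair $(\tilde p,\zeta_*)$ lies in a variety of dimension at most $n-1$, for the following reason.

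- If $t_*=0$, then $\zeta_*=1$ and $\tilde p$ satisfies one non-trivial linear equation.
- Otherwise, for each $\zeta_*$, the vector $\tilde p$ satisfies $\sum\tilde p_iB_i\zeta_*^{\kappa_i}=\pm1$ and $\sum\kappa_i\tilde p_iB_i\zeta_*^{\kappa_i}=0$. These equations are independent for $n\ge2$ and inconsistent for $n=1$.

The final time adds one dimension. The switching instants add none, since they correspond to roots of the non-zero Laurent polynomials $\psi_{\tilde p}\pm1$. Finally, $\tilde k=\pm\psi_{\tilde p}(T^*)-1$ is determined. So the dimension is again at most $n$.

*(iii) Degree and volume.* Introduce variables for the reciprocals of the $\zeta$'s and for $(\tilde x,\tilde k)$. Each variety above is then defined by $O(n)$ polynomial equations of degree at most $\Gamma$. We use three facts from [18]:

- the degree of a variety is at most the product of the degrees of its defining equations;
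- the closure of a linear projection of a variety has no larger degree;
- a proper subvariety lies in the zero set of a non-zero polynomial whose degree is at most that of the subvariety.

Project to $(\tilde x,\tilde k)$ and multiply the resulting polynomials, together with $x_1$. Take the real or the imaginary part of the product, whichever is non-zero. This gives a real hypersurface $Z$ of degree at most $\Gamma$ that contains all the points constructed in (i).

By [19, Thm. 1.1], a uniform point in a Euclidean ball of radius $s$ in $\mathbb R^{n+1}$ lies within distance $t$ of a hypersurface of degree $d$ with probability at most $16e(n+1)dt/s$, provided $t\le s/((4d+1)n)$. The pair $(x_0,k)$ lies in a ball of radius $\Gamma$ and has density at most $\Gamma$. Taking $t=\Gamma\beta^{1/n}$ proves the lemma. ∎

### C. Recovery of the sequence

**Theorem 3.** *Under the assumptions of this section, the optimal control $u^*$ and its final time $T^*$ are almost surely unique. For $\varepsilon,\delta\in(0,1)$, there is an algorithm whose expected number of bit operations is polynomial in*
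$$S,\qquad\frac{1+K}{K-k_0},\qquad\log\frac1\varepsilon,\qquad\log\frac1\delta,$$
*and which, with probability at least $1-\delta$, does the following.*

*(i) For any $\sigma\ge0$, it returns $\widehat T$ and a $\{-1,0,1\}$-valued step function $\hat u$ with $|\widehat T-T^*|\le\varepsilon$ and $\|\hat u-u^*\|_1\le\varepsilon$.*

*(ii) For $\sigma>0$, it also returns the exact sequence of $u^*$, and each switching instant to within $\varepsilon$.*

*Proof.* (i) Condition on $x_0$. Since the horizon bound is inactive, Lemma 3 holds on $[0,2H]$. For $0<\tau\le H$, cover $[0,2H]$ by at most $3H/\tau$ intervals of length at most $\tau$. Then, outside an event of probability at most $6\phi H\eta/\tau^2$, every $\eta$-optimal time in $[0,2H]$ is within $2\tau$ of $T_k$. Taking $\eta=0$ and $\tau\to0$ shows that $T^*$ is almost surely unique. Lemma 6 then shows that $u^*$ is unique.

Fix a target accuracy $\nu\le\varepsilon$. Choose $\tau$ and then $\eta$ so small that
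$$2\tau\le\nu,\qquad\Gamma(\eta+2\tau)^{1/(2n)}\le\nu/2,\qquad6\phi H\eta/\tau^2\le\delta/2 .$$
Run Algorithm 1 with accuracy $\eta$, using the solver of Lemma 5 with the additional requirement $\xi\le\nu/2$. The final time $\widehat T$ of the returned witness is $\eta$-optimal. Let $\hat u$ be the step function describing the witness. By Lemma 6, with probability at least $1-\delta/2$,
$$|\widehat T-T^*|\le\nu,\qquad\|\hat u-u^*\|_1\le\nu . \tag{12}$$
All tolerances have bit length polynomial in $S$ and $\log(1/(\nu\delta))$. Theorem 2 and Lemma 5 give the running time.

(ii) By Lemma 7, choose $\gamma$, with $\log(1/\gamma)$ polynomial in $S$ and $\log(1/\delta)$, such that all arcs of $u^*$ are longer than $\gamma$ with probability at least $1-\delta/2$.

By Lemma 5, the number of arcs of $\hat u$ has an a priori bound $N$ that is polynomial in $S$ and $\log(1/(\nu\delta))$. We can therefore choose $\nu$, of polynomial bit length, such that
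$$(2N+2)\nu<\min(\gamma,\varepsilon).$$
Discard the arcs of $\hat u$ of length at most $2\nu$, and merge consecutive retained arcs of equal value into blocks. We show that, when (12) holds and no optimal arc is short, the blocks give the sequence of $u^*$.

The two controls differ on a set of measure at most $\nu$. Each retained arc therefore overlaps an arc of $u^*$ having the same value. It extends beyond that arc by at most $\nu$ on either side, because the neighbouring arcs of $u^*$ have other values and are longer than $\gamma$, and because $\widehat T\le T^*+\nu$. This assigns a unique arc of $u^*$ to each retained arc, and the assignment preserves order.

Conversely, in any arc of $u^*$, the points not covered by retained arcs of the same value have measure at most $(2N+2)\nu<\gamma$. So every arc of $u^*$ corresponds to exactly one block. The left endpoint of that block is within $(2N+2)\nu<\varepsilon$ of the left endpoint of the arc. ∎

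### D. Discussion

*1) Effect of the perturbation.* Let the intended weight be $k_0$, and take $K=(1+s)k_0$. An optimal control for any $k\in[k_0,K]$ is exactly Pareto optimal in time and fuel. Its cost for the weight $k_0$ is at most $(1+s)V(k_0)$. For fixed $k_0$, the bound of Theorem 2 grows only like $s^{-1/2}$ as $s\to0$.

*2) One weight for many initial states.* The bound of Theorem 2 does not depend on $x_0$. Fix $\varepsilon$ and any probability distribution on the states that are feasible within time $H$. By Fubini's theorem and Markov's inequality, for all weights outside a set of probability $\delta$, the average number of calls over these states is at most $1/\delta$ times that bound. The weight can thus be drawn once, when the controller is designed.

*3) Limitations.* For a prescribed weight, Algorithm 1 is correct, but only the bound $O(KH/\varepsilon)$ on its number of calls is guaranteed. Our bounds are polynomial in $\alpha H$ and not in its logarithm, so they deteriorate for stiff systems. The cost certificate of Theorem 2 is always valid, whereas the output of Theorem 3 may be wrong with probability $\delta$.

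### E. Example

We show that a search relying on unimodality cannot replace Algorithm 1. Consider the triple integrator, for which the functions $\psi_p$ are the polynomials of degree at most two. Let $x_0$ be the state steered to the origin by the control $u_0$ that equals $+1$ on $[0,1]$, $-1$ on $[3,4]$ and $0$ elsewhere.

Take $\psi(t)=(t^2-7t+9)/3$. At every $t\in[0,6]$, the value $u_0(t)$ maximizes $\psi(t)u-|u|$ over $|u|\le1$. Since $\int\psi u\,dt$ is the same for all transfers, $f(T)=2$ for $4\le T\le6$.

On the other hand, $\int u_0\,dt=0$. The three moments of $u_0$ are therefore matched on $[0,T]$ by a control
$$T^{-2}\pi_1(t/T)+T^{-3}\pi_2(t/T)$$
with fixed quadratics $\pi_1,\pi_2$. This control is admissible for large $T$, so $f(T)=O(1/T)$.

For a large fixed $H$ and all sufficiently small $k$, it follows that
$$J_k(4)<J_k(6)\qquad\text{and}\qquad J_k(H)<J_k(4).$$
Thus $J_k$ has a non-global local minimum for a whole interval of weights, and perturbing $k$ does not remove it. Theorem 2 nevertheless applies, with $\alpha=0$. More generally, for a chain of $n$ integrators it gives $O\big(n^2\sqrt{\phi(1+K)}\,L^{3/2}\big)$ expected calls.

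## VII. Conclusion

With a randomly perturbed weight, time-fuel optimal control over a bounded horizon reduces to an expected number of fixed-time convex problems that is polynomial in the order, in $\alpha H$, in $\phi(1+K)$ and in the number of digits. The same holds for convex running costs and constraints under the assumptions of Section III. For the systems of [1], an additional, exponentially small perturbation of the initial state allows the optimal sequence to be identified with high probability, without listing any candidates. We have not determined whether, for real eigenvalues, the dependence on $\alpha H$ can be made logarithmic.
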